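\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\addvspace{\medskipamount}\par\noindent{\it Proof}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cW}{{\cal W}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Rough expected returns restore optimal strategies\\
under bounded non-convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Under non-convex constraints, a consumption and investment problem can
fail to have a solution even in the Black--Scholes model. We show that an arbitrarily small
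fractional Brownian component with Hurst index $H<1/3$ in the expected returns removes this
obstruction. An optimal strategy, adapted to the given filtration, then exists for every
initial wealth, and it is unique for all but countably many initial wealths. The constraints
are closed, uniformly bounded random sets of amounts or proportions, and the utility function
has bounded absolute or relative risk aversion, respectively. The other coefficients are bounded
and do not depend on the past of the Brownian motion that drives the fractional component.
Non-convex constraints on consumption require a fractional taste shock as well, and
consumption proportions must stay away from zero. The result covers exponential utility with
constrained consumption, and power and logarithmic utility with a non-negative final payment.

\section{Introduction}

An investor earns an income, trades in a market driven by a Brownian motion and is paid a
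random amount $E$ at time $T$. The aim is to choose a consumption rate $\bar c$ and a portfolio
with wealth process $\cW$ that maximize
$$
\E\Big[\int_0^T \alpha e^{-\beta t}u(\bar c_t)\,dt+e^{-\beta T}u(\cW_T+E)\Big].
$$
Under convex constraints, optimal strategies exist for general concave $u$; see for instance
\cite{CK,LZ}. But round lots, minimum position sizes and limits on the number of stocks held
are not convex. For such constraints, Hu, Imkeller and M\"uller \cite{HIM} and, with
consumption, Cheridito and Hu \cite{CH} obtain optimal strategies from quadratic BSDEs; see
\cite{HLT,Nutz1,Nutz2} for further developments. These results depend on the fact that wealth
factors out of the value function. Cheridito and Hu end their paper with two basic cases in
which it does not: exponential utility with constrained consumption, and power or logarithmic
utility with $E\neq0$.

The obstacle is more than technical. When the best portfolio depends on wealth, it jumps across
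the gaps of the constraint set. The wealth equation then has a discontinuous diffusion
coefficient and can, like Tanaka's equation, lack a strong solution. Example \ref{ex} is a
Black--Scholes problem with a concave utility that has no optimal strategy for this reason.
Related phenomena occur in the control problems of \cite{CR,DS}. Compactness methods \cite{ENJ}
give relaxed controls on a different probability space, but not a strategy that can be
carried out by observing the market.

We prove that roughness of the expected returns removes the obstacle. Add to the drift of each
stock the process
$$
\lambda^i_t=\kappa\int_0^t(t-s)^{H-1/2}\,dB^i_s,\qquad 0<H<1/3,
$$
where $\kappa>0$ can be arbitrarily small. Assume that the constraints are closed and bounded,
that risk aversion is bounded, and that the remaining coefficients are bounded and do not
depend on the past of $B$. Assume also that consumption is either restricted to an interval,
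with $u''<0$, or subject to a taste shock of the same fractional type. The precise conditions
are (S1)--(S4) below. Then an optimal strategy exists for every initial wealth, and it is unique
outside a countable set of initial wealths (Theorem \ref{main}). No randomization is used, and
there is no exceptional set of utility functions, endowments or constraints. In these markets, and
for bounded constraints, this settles the existence question in both cases left open in
\cite{CH}. We know of no earlier general existence theorem for non-convex constraints, in the given
filtration, that does not rely on factoring out wealth. Portfolio choice in fractional
environments, without such constraints, is studied in \cite{FH}.

That small payoff shocks make randomization unnecessary is an idea of Harsanyi \cite{Har}.
Prokaj \cite{Pro} showed that an additional Brownian motion makes Tanaka's equation strongly
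solvable, and Catellier and Gubinelli \cite{CG} showed that fractional noise regularizes
ordinary differential equations. In the last two works, the irregular coefficient is fixed before the
noise is added. Here it is the optimal feedback, which depends on the noise and has no known
regularity. It involves second derivatives of the solution of a stochastic Bellman equation,
for which we refer to \cite{MT,Qiu}. We do not solve this equation. Instead, we mollify the
value function at scale $h$, as Krylov \cite{Kry} does. Two almost optimal strategies whose
states are within $h$ of each other then maximize the same Hamiltonian up to an error of order
$h^2$. The mollified value function hardly reacts to the latest oscillations of $B$, whereas
$\lambda$ does. So ties in the Hamiltonian are rare. The main step is to show that the density of
ties stays bounded as $h\to0$. For this we freeze the past over short intervals, as in
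\cite{FP}, and compare consecutive scales by Gaussian integration by parts. The test functions of
Yamada and Watanabe \cite{YW} and Crippa and De Lellis \cite{CD} then show that, for almost
every initial wealth, all maximizing sequences converge.

Section \ref{sec:model} sets up the problem. Section \ref{sec:value} is about the value function,
and Section \ref{sec:response} about the response of the investor to the noise. Section
\ref{sec:main} contains the main theorem and the counterexample. In Section \ref{sec:conc}
we comment on the assumptions.

\section{The model}
\label{sec:model}

Let $W$ be the coordinate process on the $n$-dimensional Wiener space $(\Omega,\cF,\p)$ over
$[0,T]$, and let $(\cF_t)$ be its augmented filtration. There are $m$ stocks. The index set
$\cJ$ is either $\{1,\dots,m\}$ or $\{0,\dots,m\}$. We split $W=(B,\tilde W)$ with
$B=(B^j)_{j\in\cJ}$, where $\tilde W$ may be absent. Fix $\kappa>0$ and $0<H<1/3$, and set
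$$
\lambda^j_t=\kappa\int_0^t(t-s)^{H-1/2}\,dB^j_s,\qquad j\in\cJ .
$$
This is a continuous Gaussian process. If $0\notin\cJ$, we put $\lambda^0=0$. The interest rate
$r$ is constant, and the stock prices satisfy
$$
\frac{dS^i_t}{S^i_t}=(\mu^i_t+\lambda^i_t)\,dt+\sigma^i_t\,dW_t,\qquad i=1,\dots,m .
$$
The matrix $\sigma_t$ with rows $\sigma^i_t\in\R^{1\times n}$ can have any rank, and it may
load on $B$.

The constraints are non-empty compact random sets $C_t\subset\R$ and $Q_t\subset\R^{1\times m}$.
A {\bf strategy} is a predictable process $a=(c,\pi)$ with $a_t\in A_t:=C_t\times Q_t$. We write
$a^0=c$ and $a^j=\pi^j$, and we identify strategies that agree $dt\otimes\p$-a.e. The strategies
form a sequentially closed and ${\cal P}$-stable set in the sense of \cite{CH}. As in that paper,
the constraints and the income rate $e$ can be read in two ways.

\begin{itemize}
\item[(A)] {\it Amounts.} The utility function is defined on $\R$, $\bar c=c$, and
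$$d\cW_t=(r\cW_t+e_t-c_t)\,dt+\textstyle\sum_i\pi^i_t\,(dS^i_t/S^i_t-r\,dt).$$
\item[(R)] {\it Proportions.} The utility function is defined on $(0,\infty)$, $\bar c=c\,\cW$,
$\cW_0>0$, and
$$d\cW_t/\cW_t=(r+e_t-c_t)\,dt+\textstyle\sum_i\pi^i_t\,(dS^i_t/S^i_t-r\,dt).$$
\end{itemize}
Given $\alpha>0$ and $\beta\in\R$, the problem is to maximize
\begin{equation}\label{opt}
\E\Big[\int_0^T\alpha e^{-\beta t+\lambda^0_t}u(\bar c_t)\,dt+e^{-\beta T}u(\cW_T+E)\Big]
\end{equation}
over all strategies.

\medskip\noindent{\bf Standing assumptions}
\begin{itemize}
\item[(S1)] $\mu_t,\sigma_t,e_t,C_t,Q_t$ are uniformly bounded Borel functions of
$(t,\tilde W_{\cdot\wedge t},B_t)$. In case (R), $C_t\subset[c_0,\infty)$ for a constant $c_0>0$.
\item[(S2)] $E$ is a bounded Borel function of $(\tilde W,B_T,\lambda)$ that is uniformly
Lipschitz in $\lambda$ for the $L^1[0,T]$-norm. In case (R), $E\ge0$.
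\item[(S3)] $u$ is $C^2$ with $u'>0$. In case (A), $u''/u'$ is bounded. In case (R),
$yu''(y)/u'(y)$ is bounded.
\item[(S4)] If $0\notin\cJ$, then every $C_t$ is an interval and $u''<0$.
\end{itemize}
The dependence on $\tilde W$ is merely measurable and need not be Markovian. If $\mu$ and $\sigma$ are
constant, (S2) allows bounded Lipschitz functions of the final log-prices, non-negative in case (R).

We treat the two cases together. In case (A), let $\iota=0$ and $X_t=e^{-rt}\cW_t$, and from now on
measure $c,\pi,e,C,Q$ in discounted units, which preserves (S1). Put
$$
F(t,x,c)=\alpha e^{-\beta t}u(e^{rt}c),\qquad U(x)=e^{-\beta T}u(e^{rT}x+E).
$$
In case (R), let $\iota=1$, $X=\log\cW$ and
$$
F(t,x,c)=\alpha e^{-\beta t}u(ce^x),\qquad U(x)=e^{-\beta T}u(e^x+E).
$$
In both cases $X=x+G^a$ for an initial state $x\in\R$, where
\begin{gather*}
G^a_t=\int_0^t\pi_s\sigma_s\,dW_s+\int_0^tb_s(a_s,\lambda_s)\,ds,\\
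b_t(a,z)=\iota r+e_t-c+\sum_{j=1}^m\pi^j(\mu^j_t-r+z^j)-\frac{\iota}{2}|\pi\sigma_t|^2 .
\end{gather*}
By (S1)--(S3), $F_x\ge0$ and $U'>0$. Moreover, for a constant $L$, the quantities
$|F|$, $F_x$, $|F_{xx}|$, $|U|$, $U'$, $1/U'$, $|U''|$ and $\partial U/\partial E$ are at most
$Le^{L|x|}$ for all permitted $c$. The variable $\sup_t|G^a_t|$ has all exponential moments, uniformly
in $a$. Hence \eqref{opt} is always finite. It is continuous when the initial states converge and
the strategies converge in $L^1(dt\otimes\p)$.

\section{The value function}
\label{sec:value}

Define
$$
J(t,x;a)=\E\Big[\int_t^Te^{\lambda^0_s}F(s,x+G^a_s-G^a_t,c_s)\,ds+U(x+G^a_T-G^a_t)\,\Big|\,\cF_t\Big]
$$
and $V(t,x)=\mathop{\rm ess\,sup}_aJ(t,x;a)$. We call $a$ {\bf $\varepsilon$-optimal} for $x$ if
$J(0,x;a)\ge V(0,x)-\varepsilon$. Fix a large constant $L_0$ and let
$M_t=\E[\exp(L_0\|\lambda\|_\infty)\mid\cF_t]$. This martingale is continuous, it dominates
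$\exp(L_0|\lambda_t|)$, and its supremum has all moments. Differentiating under the expectation and
enlarging $L$, one gets $J_x>0$ and
\begin{equation}\label{Jbound}
|J|+J_x+1/J_x+|J_{xx}|\le Le^{L|x|}M_t .
\end{equation}
The bound on $1/J_x$ uses Jensen's inequality. The first lemma is the usual martingale
optimality principle \cite{EK}.

\begin{lemma}\label{dpp}
$V$ has an adapted version that is c\`adl\`ag in $t$, increasing and locally Lipschitz in $x$,
and satisfies $|V|+V_x+1/V_x\le Le^{L|x|}M_t$ for some $L$. For all $x$ and $a$,
$$
R^{x,a}_t=V(t,x+G^a_t)+\int_0^te^{\lambda^0_s}F(s,x+G^a_s,c_s)\,ds
$$
is a supermartingale. It is a martingale if and only if $a$ is optimal for $x$.
\end{lemma}

\begin{proof}
The bounds on $J$ and on its difference quotients pass to $V$. Strategies can be pasted along sets
in $\cF_t$. So the family $J(t,x;a)$ is directed upwards and, by the Lipschitz bound, the
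definition of $V(t,x)$ stays valid for the $\cF_t$-measurable initial state $x+G^a_t$. This gives the
supermartingale property. It also shows that $\E R^{x,a}_t$ is the supremum of $J(0,x;a')$ over the
$a'$ that agree with $a$ up to time $t$. Changing $a'$ on a short interval changes $J$ little, so
$\E R^{x,a}_t$ is right-continuous. For one strategy $\bar a$ and rational $x$, choose c\`adl\`ag
versions of $R^{x,\bar a}$, and extend them to all $x$ by the Lipschitz bound. This defines the
version of $V$. The last claim holds because $\E R^{x,a}_T=J(0,x;a)$.
\end{proof}

We write $\ang{\cdot,\cdot}$ for the pairing of distributions and test functions in $x$. Given a
field $Z$ with values in $\R^{1\times n}$, $a\in A_t$ and $z\in\R^{\cJ}$, consider the distribution
$$
\cL_t(a,z)=e^{z^0}F(t,\cdot,c)+b_t(a,z)V_x+(\pi\sigma_t)\cdot Z_x+\tfrac12|\pi\sigma_t|^2V_{xx},
$$
where $z^0=0$ if $0\notin\cJ$.

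\begin{lemma}\label{iw}
There exist a predictable field $Z$, a.s.\ locally square-integrable in $(t,x)$, and, for almost all
$\omega$ and every measurable selection $a$ of $A(\omega)$, a non-negative measure $\nu^a(dt,dx)$
such that
\begin{equation}\label{nudiff}
\nu^a-\nu^{a'}=\big(\cL_t(a'_t,\lambda_t)-\cL_t(a_t,\lambda_t)\big)\,dx\,dt
\end{equation}
and the following holds. Let $a$ be a strategy, $dY_t=dG^a_t+f_t\,dt$, $\psi\in C^\infty_c(\R)$ and
$\psi^t=\psi(\cdot-Y_t)$. Then
\begin{equation}\label{ito}
d\ang{V,\psi^t}=-\ang{\nu^a(dt),\psi^t}+\ang{f_tV_x-e^{\lambda^0_t}F,\psi^t}\,dt
+\ang{Z+\pi_t\sigma_tV_x,\psi^t}\,dW_t .
\end{equation}
The formula remains valid from a time $t_0$ on if $a$, $f$ and $Y$ are adapted to a larger
filtration in which $W-W_{t_0}$ is a Brownian motion.
\end{lemma}

\begin{proof}
Fix a strategy $\bar a$ and put $\bar p=\bar\pi\sigma$. Write the Doob--Meyer decomposition as
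$$
R^{v,\bar a}_t=V(0,v)-\bar A(t,v)+\int_0^t\bar Z(s,v)\,dW_s,
$$
with versions that are jointly measurable in the parameter $v$ \cite{SY}. By Lemma \ref{dpp},
$\E[\bar A(T,v)^2+\int_0^T|\bar Z(t,v)|^2dt]$ is locally bounded in $v$. Let $\nu\ge0$ be the image of
$\bar A(dt,v)\,dv$ under $(t,v)\mapsto(t,v+G^{\bar a}_t)$, and define
\begin{align*}
Z(t,x)&=\bar Z(t,x-G^{\bar a}_t)-\bar p_tV_x(t,x),\\
\nu^a&=\nu+\big(\cL_t(\bar a_t,\lambda_t)-\cL_t(a_t,\lambda_t)\big)\,dx\,dt .
\end{align*}
Apply the product rule to $V(t,v+G^{\bar a}_t)\,\psi(v+G^{\bar a}_t-Y_t)$ and integrate over $v$ with
the stochastic Fubini theorem. With $p=\pi\sigma$, the terms that come from the quadratic variations are
$$
(p-\bar p)\cdot(Z_x+\bar pV_{xx})+\tfrac12|p-\bar p|^2V_{xx}
=(p-\bar p)\cdot Z_x+\tfrac12(|p|^2-|\bar p|^2)V_{xx}.
$$
This gives \eqref{ito}, also in a larger filtration.

It remains to show that $\nu^a\ge0$. For a strategy $a$ and $\psi\ge0$, the process
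$\int\psi(x)R^{x,a}_tdx$ is a supermartingale. So \eqref{ito} with $Y=G^a$ gives
$\ang{\nu^a(dt),\psi^t}\ge0$. Split $\nu$ into $\nu_t(dx)\,dt$ and a non-negative part carried by a
Lebesgue null set of times. Let $\psi$ run through a countable dense family of non-negative test
functions, and $a$ through a sequence of strategies whose values are dense in $A_t$. It follows that
a.s., for a.e.\ $t$, the distribution $\nu_t+\cL_t(\bar a_t,\lambda_t)-\cL_t(a,\lambda_t)$ is
non-negative for a dense set of $a\in A_t$, and hence for all of them.
\end{proof}

Fix a smooth even probability density $\varphi$ that is supported in $[-2,2]$ and positive on
$[-1,1]$. We write $\psi_h=\psi(\cdot/h)/h$ and $v^h(y)=\ang{v,\varphi_h(\cdot-y)}$ for
$0<h\le1/16$. For $X=x+G^a$, let
$$
\Gamma_h(x,a)=\E\int_0^T\ang{\nu^a(dt),\varphi_{8h}(\cdot-X_t)} .
$$
By \eqref{Jbound}, $V(0,\cdot)$ is locally semiconvex. So it has a second order Taylor expansion at
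almost every $x$. We call these points {\bf regular}.

From now on, $R>0$ is a localization level and all initial states lie in $[-R,R]$. The letter $K$
denotes constants that depend on the data and on $R$. In statements about a regular point they may
also depend on that point. They never depend on the strategies or on the scale.

\begin{lemma}\label{budget}
If $a$ is $\varepsilon$-optimal for $x$, then $\Gamma_h(x,a)\le\varepsilon+Kh$. If in addition $x$ is
regular, then $\Gamma_h(x,a)\le\varepsilon+Kh^2$. For every measurable process $y$,
\begin{equation}\label{gap}
\E\int_0^T1_{\{|y_t-X_t|\le6h\}}\Big(\max_{a'\in A_t}\cL_t(a',\lambda_t)^h(y_t)
-\cL_t(a_t,\lambda_t)^h(y_t)\Big)dt\le K\,\Gamma_h(x,a).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ito}, $\Gamma_h(x,a)=\int\varphi_{8h}(v)\,\big(V(0,x+v)-J(0,x+v;a)\big)dv$. The first two
claims follow because $\varphi$ is even, $J_{xx}$ is locally bounded and $V(0,\cdot)$ is locally
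Lipschitz. Now let $a'$ be a measurable maximizer in \eqref{gap}. By \eqref{nudiff} and
$\nu^{a'}\ge0$, the bracket times $dt$ is at most $\ang{\nu^a(dt),\varphi_h(\cdot-y_t)}$. Finally,
$\varphi_h(\cdot-y)\le K\varphi_{8h}(\cdot-X_t)$ if $|y-X_t|\le6h$.
\end{proof}

\section{The response to the noise}
\label{sec:response}

Since $H<1/3$, we can fix $\gamma$ with
\begin{equation}\label{gamma}
H<\gamma<\frac{1+2H}{5}.
\end{equation}
Then $\gamma<1/3$. At level $k$ we use the three scales
$$
\delta=\delta_k=2^{-k}T,\qquad\eta=\eta_k=\delta^H,\qquad h=h_k=\delta^\gamma .
$$
They satisfy $\sqrt\delta\ll h\ll\eta$. All levels are tacitly taken to be large enough, depending on
the same quantities as $K$. The terms $o(h)$ are uniform in the strategies and initial states. Because
$\gamma<1/2$, an increment of $G^a$ over a time of order $\delta$ exceeds a fixed multiple of $h$ with
probability smaller than any power of $\delta$.

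Divide $(0,T]$ into blocks $(t_0,t_0+\delta]$ with $t_0\in\delta\mathbb{Z}$. For $t$ in such a block,
put $[t]_k=t_0-3\delta$ and, if $t_0>0$,
$$
\xi^k_t=\delta^{-1/2}\big(B_{t_0}-2B_{t_0-\delta/2}+B_{t_0-\delta}\big).
$$
This is the Haar coefficient of $B$ on the preceding block. Adding a vector to it adds the same
vector times $\kappa\eta\,\vartheta((s-t_0)/\delta)$ to $\lambda_s$, where
$$
\vartheta(v)=\int_{-1/2}^0\Big((v-w)_+^{H-1/2}-(v-w+\tfrac12)_+^{H-1/2}\Big)dw
$$
and the powers vanish for non-positive arguments. The function $\vartheta$ is continuous, vanishes for
$v\le-1$ and is positive on $[0,1]$. It is integrable, since it is $O(v^{H-3/2})$ at infinity. In
particular, the loading $\ell_k(t)=\kappa\eta\,\vartheta((t-t_0)/\delta)$ of $\lambda_t$ on $\xi^k_t$
lies between $\eta/K$ and $K\eta$.

Consider a block with $t_0\ge3\delta$. On it, $\xi^k_t$ and $\xi^{k-1}_t$ do not vary with $t$. They
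are independent standard normal vectors, and changing them affects only the path of $B$ on
$(t_0-3\delta,t_0)$. We pass to the product space with elements $(\omega,\omega')$ and keep the symbols
$\p$ and $\E$. Let $\hat\omega$ be the path $\omega$ with these two coefficients replaced by those of
$\omega'$. It has the same law as $\omega$. A hat denotes evaluation at $\hat\omega$, always for the
block that contains the current time. By (S1), $\mu$, $\sigma$, $e$ and $A$ are the same at $\omega$
and $\hat\omega$ from time $t_0$ on.

\begin{lemma}\label{insens}
Let $a$ be $h$-optimal for $x$ and $X=x+G^a$. Outside a set of $dt\otimes\p$-measure $o(h)$, one has
$t>3\delta$ and
\begin{equation}\label{small}
\sup_{|y-X_t|\le h}\Big(|(V-\hat V)^h_x|+|(V-\hat V)^h_{xx}|+|(Z-\hat Z)^h_x|\Big)(t,y)\le\frac hk .
\end{equation}
\end{lemma}

\begin{proof}
Fix a block $I=(t_0,t_0+\delta]$ with $t_0\ge3\delta$, and let $\zeta$ be the difference between the
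new and the old coefficients. The properties of $\vartheta$ give
$$
\|\lambda-\hat\lambda\|_\infty\le K\eta|\zeta|,\qquad
\|\lambda-\hat\lambda\|_{L^1}\le K\eta\delta|\zeta| .
$$
A deterministic change of the two coefficients is a Cameron--Martin shift that leaves $\tilde W$ and
$(B_t)_{t\ge t_0}$ unchanged. For $t\ge t_0$, it commutes with $\E[\,\cdot\mid\cF_t]$ and with stochastic
integration over $(t,T]$, and it permutes the strategies on $(t,T]$. So it turns $V(t,\cdot)$ into the
value function of the same problem with the shifted $\lambda$. For each strategy, the shift changes the
state and $E$ by at most a constant times the $L^1$-norm of the change in $\lambda$. The resulting
estimate for $V$ also holds for the random shift $\zeta$, by Fubini's theorem, because the law of
$(\omega,\zeta)$ is absolutely continuous with respect to the product of Wiener and Lebesgue measure.
Thus, for $t\in[t_0,t_0+\delta]$ and $|y-X_t|\le1$,
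\begin{equation}\label{Lam}
|V-\hat V|\le\Lambda_t\eta\delta,\qquad
|\lambda_t-\hat\lambda_t|\,\hat V_x+|e^{\lambda^0_t}-e^{\hat\lambda^0_t}|\,|F|\le\Lambda_t\eta,
\end{equation}
where $\Lambda_t=Ke^{K(|X_t|+|\zeta|)}M_t$.

Choose $0<q<H$ with $1+2H-5\gamma-2q>0$, and put $\varpi=\delta^{1-q}\eta$. Let $I'$ be the part of $I$
up to the first time at which $\Lambda_t\ge\delta^{-q}$. All moments of $\sup_t\Lambda_t$ are bounded,
so $\p(I'\ne I)$ is smaller than any power of $\delta$.

We work in the filtration $\cF_t\vee\sigma(\omega')$. After $t_0$, formula \eqref{ito} applies to $V$
along $Y=X+v$ with $f=0$. It also applies to $\hat V$ along the same process, with
$f=\sum_j\pi^j(\lambda^j-\hat\lambda^j)$. For a test function $\psi$ supported in $[-1/2,1/2]$ and
$|v|\le h$, put $\psi^t=\psi(\cdot-X_t-v)$ and $\Psi_t=\ang{V-\hat V,\psi^t}$. The same applies to
$v=0$ and $\psi$ supported in $[-1,1]$. If $\|\psi\|_{L^1}\le K$, then on $I'$ we have
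$|\Psi|\le K\varpi$ and
\begin{equation}\label{Psi}
d\Psi_t=\ang{\hat\nu^a(dt)-\nu^a(dt),\psi^t}+O(\varpi/\delta)\,dt
+\ang{Z-\hat Z+\pi\sigma(V-\hat V)_x,\psi^t}\,dW_t .
\end{equation}
Let $\Gamma_I$ be the contribution of $I$ to $\Gamma_h(x,a)$. First take $\psi=\varphi_{8h}$ and $v=0$.
Taking expectations in \eqref{Psi}, after localization, yields
$$
\E\int_{I'}\ang{\hat\nu^a(dt),\varphi_{8h}(\cdot-X_t)}\le\Gamma_I+K\varpi .
$$
Next take $\psi=(\varphi')_h$ or $\psi=(\varphi'')_h$, and $|v|\le h$. Then
$|\psi^t|\le K\varphi_{8h}(\cdot-X_t)$. Since $\nu^a$ and $\hat\nu^a$ are non-negative, the finite
variation part of $\Psi$ has expected total variation at most $K(\Gamma_I+\varpi)$ on $I'$. So It\^o's
formula for $\Psi^2$ bounds the expected quadratic variation of the martingale part by
$K\varpi(\Gamma_I+\varpi)$.

Now sum over the $T/\delta$ blocks. We use $\sum_I\Gamma_I\le Kh\le K\varpi/\delta$ from Lemma
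\ref{budget}, as well as $|\ang{(V-\hat V)_x,\psi^t}|\le K\varpi/h$ and $h^2\ge\delta$. The result is
$$
\sum_I\E\int_{I'}|\ang{Z-\hat Z,\psi^t}|^2dt\le K\varpi^2/\delta .
$$
For the two choices of $\psi$, the pairing equals $-h(Z-\hat Z)^h_x$ and $h^2(Z-\hat Z)^h_{xx}$ at the
point $X_t+v$. Integrate over $v$ and use the inequality
$\sup_{[-h,h]}|g|^2\le Kh^{-1}\int_{-h}^h(|g|^2+h^2|g'|^2)$. This gives
$$
\sum_I\E\int_{I'}\sup_{|y-X_t|\le h}|(Z-\hat Z)^h_x|^2dt\le K\frac{\varpi^2}{\delta h^2}.
$$
By Chebyshev's inequality, the supremum exceeds $h/(2k)$ on a subset of $\bigcup I'$ of measure at most
$$
K\frac{k^2\varpi^2}{\delta h^4}=Kk^2\delta^{1+2H-5\gamma-2q}\,h=o(h).
$$
On $I'$, the first two terms of \eqref{small} are at most $K\varpi/h^2$. This is $o(h/k)$ because
$3\gamma<1$ and $q<H$.
\end{proof}

Fix $x$ and $a$, let $X=x+G^a$, and set
$$
\tau=\inf\{t:|X_t|+M_t\ge R\}\wedge T .
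$$
For $t>3\delta$, $a'\in A_t$ and $z\in\R^{\cJ}$, define
$$
\hat\cL^k_t(a',z)=\hat\cL_t(a',z)^h(X_{[t]_k}).
$$
Here $V$ and $Z$ are evaluated at $\hat\omega$, and $z$ is a free variable. The {\bf best response}
$\tilde a^k_t(z)$ is the lexicographically largest maximizer of this function over $a'\in A_t$. For
$t\le3\delta$ we let it be any strategy. Let $\cR^k_t$ be the $\sigma$-field generated by $\omega'$
and by $\omega$ with the coefficients $\xi^k_t$ and $\xi^{k-1}_t$ set to zero. The function
$\tilde a^k_t(\cdot)$ is $\cR^k_t$-measurable, and so is every $\cF_{[t]_k}$-measurable random variable.

Best responses are monotone. Let ${\bf e}_j$ be the $j$th unit vector, $j\in\cJ$, and $0<s\le1$.
Suppose that $a'\in A_t$ maximizes $\hat\cL^k_t(\cdot,z)$ up to an error $\hat g$. Then, dropping $k$
and $t$,
\begin{equation}\label{mono}
\tilde a^j(z-s{\bf e}_j)-\frac{2\hat g}{s\hat V^h_x}\le(a')^j
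\le\tilde a^j(z+s{\bf e}_j)+\frac{2\hat g}{s\hat V^h_x}.
\end{equation}
For $j\ge1$, compare $a'$ with $\tilde a(z\pm s{\bf e}_j)$ at the two points $z$ and $z\pm s{\bf e}_j$,
and subtract. For $j=0$, note that the maximization splits into a consumption part and a portfolio
part. After multiplication by $e^{\mp s}$, the consumption part at $z\pm s{\bf e}_0$ is
$e^{z^0}F^h-e^{\mp s}c\hat V^h_x$. Subtract as before and use $|1-e^{\mp s}|\ge s/2$. With $\hat g=0$,
\eqref{mono} shows that $\tilde a^j(z)$ is non-decreasing in $z^j$.

Given $\cR^k_t$, the vector $\lambda_t$ is Gaussian with independent components of variance
$\varsigma^2=\ell_k(t)^2+\ell_{k-1}(t)^2$. Therefore
$$
\Phi_j(v)=\E\big[\tilde a^{k,j}_t(\lambda_t+v{\bf e}_j)\mid\cR^k_t\big]
$$
is the convolution of a bounded non-decreasing function with the $N(0,\varsigma^2)$ density. We measure
the density of ties by $D^k_t=\sum_{j\in\cJ}\Phi_j'(0)$. A shift of $\lambda_t$ can be produced with
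either of the two Haar coefficients. So Gaussian integration by parts gives two formulas:
\begin{equation}\label{ibp}
D^k_t=\frac1{\ell_l(t)}\sum_{j\in\cJ}\E\big[\tilde a^{k,j}_t(\lambda_t)\,\xi^{l,j}_t\mid\cR^k_t\big]
\qquad\mbox{for } l=k \mbox{ and for } l=k-1 .
\end{equation}
In particular, $0\le D^k_t\le K/\eta$. A {\bf weight of level $k$} is a measurable process
$0\le w\le1$ such that $w_t$ is $\cF_{[t]_k\vee0}$-measurable. It is also a weight of every higher
level. With $\chi^k_t=1_{\{0\le[t]_k<\tau\}}$, define the positive linear functional
$$
m_k(w)=\E\int_0^Tw_t\,\chi^k_t\,(1+D^k_t)\,dt .
$$

\begin{lemma}\label{one}
Let $a$ and $a'$ be $h$-optimal for $x$ and $x'$, respectively. Put $X'=x'+G^{a'}$, $\Delta=X-X'$ and
$\Gamma=\Gamma_h(x,a)+\Gamma_h(x',a')$. For every weight $w$ of level $k$ and $h\le s\le\eta/k$,
\begin{multline}\label{onescale}
\E\int_0^\tau w_t\Big(|a_t-\tilde a^k_t(\lambda_t)|
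+1_{\{|\Delta_t|\le2h\}}|a'_t-\tilde a^k_t(\lambda_t)|\Big)dt\\
\le K\Big(s\,m_k(w)+\frac{\Gamma}{s}\Big)+o(h).
\end{multline}
\end{lemma}

\begin{proof}
Strategies are bounded, so we may discard sets of measure $o(h)$. Hence we can assume that
$3\delta<t\le\tau$, that $y_t=X_{[t]_k}$ satisfies $|y_t-X_t|\le h$, and that \eqref{small} holds.
Then $y_t$ and $\lambda_t$ are bounded, and $\hat V^h_x(t,y_t)\ge1/K$ by Lemma \ref{dpp}.

Write $\tilde a=\tilde a^k_t(\lambda_t)$. Let $g_t$ be the bracket in \eqref{gap}, and let $\hat g$ be
the error with which $a_t$ maximizes $\hat\cL^k_t(\cdot,\lambda_t)$. By \eqref{small}, the difference of
$\cL_t(\cdot,\lambda_t)^h(y_t)$ and $\hat\cL^k_t(\cdot,\lambda_t)$ is Lipschitz on $A_t$ with constant
$Kh/k$. Hence
$$
\hat g\le g_t+K\frac hk\,|a_t-\tilde a| .
$$
Let $O_t=\sum_{j\in\cJ}\big(\tilde a^{k,j}_t(\lambda_t+s{\bf e}_j)-\tilde a^{k,j}_t(\lambda_t-s{\bf e}_j)\big)$.
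By \eqref{mono}, $|a^j_t-\tilde a^j|\le O_t+K\hat g/s$ for $j\in\cJ$. If $0\notin\cJ$, then by (S4) the
consumption part is strongly concave on the interval $C_t$. In that case
$|c_t-\tilde a^0|\le K\sqrt{\hat g}\le K(s+\hat g/s)$. Since $h\le s$ and $k$ is large, the term
containing $|a_t-\tilde a|$ can be absorbed, and we obtain
$$
|a_t-\tilde a|\le K(O_t+s+g_t/s).
$$
The same argument applies to $a'_t$, with its own bracket $g'_t$. If $|\Delta_t|\le2h$, then
$|y_t-X'_t|\le3h$. So by \eqref{gap}, the terms $g_t$ and $g'_t$ contribute at most $K\Gamma/s$ to
\eqref{onescale}.

On the set considered, $\chi^k_t=1$, and $w_t\chi^k_t$ is $\cR^k_t$-measurable. So it is enough to show
$\E[O_t\mid\cR^k_t]\le Ks(1+D^k_t)$. We have $\Phi_j'(v)=\int N(y-v)\,\varrho(dy)$, where $N$ is the
$N(0,\varsigma^2)$ density and $\varrho$ is a non-negative measure of mass at most $K$. Let
$|v|\le\eta/k$. If $|y|\le k\varsigma$, then $N(y-v)\le KN(y)$. Otherwise
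$N(y-v)\le K\eta^{-1}e^{-k^2/8}\le K$. Thus $\Phi'_j(v)\le K(1+\Phi_j'(0))$, and we integrate this over
$v\in[-s,s]$.
\end{proof}

The bound $D^k\le K/\eta_k$ blows up as $k\to\infty$. The next lemma shows that on average there is no
blow-up. Put $\theta_k=kh_k/\eta_k$. By \eqref{gamma}, this sequence decays exponentially.

\begin{lemma}\label{chain}
Let $x$ be regular. There is a level $k_*$ with the following property. If $a$ is
$h_{\bar k}^2$-optimal for $x$, $k_*\le k\le\bar k$ and $w$ is a weight of level $k$, then
$$
m_k(1)\le K\qquad\mbox{and}\qquad|m_{\bar k}(w)-m_k(w)|\le K\theta_k .
$$
\end{lemma}

\begin{proof}
Let $k\le\bar k$ be large. By Lemma \ref{budget}, $\Gamma_{h_k}(x,a)\le Kh_k^2$. So Lemma \ref{one} with
$a'=a$, $w=1$ and $s=h_k$ gives
\begin{equation}\label{close}
\E\int_0^\tau|a_t-\tilde a^k_t(\lambda_t)|\,dt\le Kh_k(1+m_k(1)).
\end{equation}
The same holds at level $k-1$. Let $w$ be a weight of level $k-1$. The indicators $\chi^k$ and
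$\chi^{k-1}$ differ on a set of times of length at most $K\delta_k$. So replacing the first by the second
changes $m_k(w)$ by at most $K\delta_k/\eta_k$. The variable $w_t\chi^{k-1}_t$ is measurable with respect
to both $\cR^k_t$ and $\cR^{k-1}_t$. By \eqref{ibp}, we can express both $D^k_t$ and $D^{k-1}_t$ through
the same coefficient $\xi^{k-1}_t$. Therefore
$$
|m_k(w)-m_{k-1}(w)|\le\frac K{\eta_k}\Big(\delta_k+\E\int_0^T\chi^{k-1}_t\,
|\tilde a^k_t(\lambda_t)-\tilde a^{k-1}_t(\lambda_t)|\,|\xi^{k-1}_t|\,dt\Big).
$$
The event $|\xi^{k-1}_t|>k$ contributes at most $Ke^{-k^2/4}$ to the expectation. On its complement, the
times $t>\tau$ contribute at most $Kk\delta_k$, and for $t\le\tau$ we use \eqref{close} at both levels.
This yields
$$
|m_k(w)-m_{k-1}(w)|\le K\theta_k\big(1+m_k(1)+m_{k-1}(1)\big).
$$
Choose $k_*$ so large that all this is valid, with $K\theta_k\le1/2$, for $k>k_*$. We have
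$m_{k_*}(1)\le K/\eta_{k_*}$ and $\sum_k\theta_k<\infty$. Taking $w=1$ and iterating shows that $m_k(1)$
is bounded. Summing the inequality over the levels $k+1,\dots,\bar k$ gives the second claim.
\end{proof}

\section{Existence and uniqueness}
\label{sec:main}

\begin{theorem}\label{main}
Let $\kappa>0$ and $0<H<1/3$, and assume {\rm(S1)--(S4)}. In both cases {\rm(A)} and {\rm(R)}, the
following statements hold.
\begin{itemize}
\item[\rm(i)] Problem \eqref{opt} has an optimal strategy for every initial wealth.
\item[\rm(ii)] It is unique up to $dt\otimes\p$-a.e.\ equality for all but countably many initial
wealths.
\item[\rm(iii)] For Lebesgue-almost every initial wealth, every maximizing sequence of strategies
converges to the optimal one in $L^1(dt\otimes\p)$.
\end{itemize}
\end{theorem}

Exponential utility with constrained consumption falls under case (A). Power and logarithmic utility with
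a final payment $E\ge0$ fall under case (R). If $0\in\cJ$, neither the constraints nor the utility
function need any convexity or concavity.

\begin{proof}
In Steps 1 and 2, $x$ is regular, $a$ and $a'$ are $\varepsilon$-optimal for $x$, and
$\Delta=G^a-G^{a'}$. We set $\Delta_t=0$ for $t<0$. The symbol $\limsup$ refers to $\varepsilon\to0$,
after taking the supremum over all such pairs.

\medskip\noindent{\it Step 1. Nearby states lead to nearby decisions.} We claim that, as $\rho\to0$,
\begin{gather}
\limsup\,\E\int_0^\tau1_{\{|\Delta_t|\le\rho\}}|a_t-a'_t|\,dt\le K\rho,\label{lin}\\
\Theta(\rho):=\limsup\,\E\int_0^\tau1_{\{|\Delta_t|\ge\rho\}}\frac{|a_t-a'_t|}{|\Delta_t|}\,dt
=o\Big(\log\frac1\rho\Big).\label{log}
\end{gather}
Let $\varepsilon\le h_{\bar k}^2$ and $k_*\le k\le\bar k$, so that $\Gamma\le Kh_k^2$ in Lemma
\ref{one}. Taking $w=1$ and $s=h_k$ there and using $m_k(1)\le K$ proves \eqref{lin}.

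For \eqref{log}, choose $c_1>0$ with $c_1\sum_{l>k}h_l\le h_k/4$ for all $k$. Consider the two weights of
level $k$
$$
w^k_t=1_{\{h_k/2\le|\Delta_{[t]_k}|\le3h_k\}},\qquad
v^k_t=1_{\{|\Delta_{[t]_k}-\Delta_{[t]_{k-1}}|>c_1h_k\}} .
$$
Suppose that $w^k_t=1$ and $v^l_t=0$ for $k<l\le\bar k$. Then $h_k/4\le|\Delta_{[t]_{\bar k}}|\le4h_k$,
which is possible only for a bounded number of $k$. Hence
$$
\sum_{k=k_*}^{\bar k}w^k\le K+\sum_{l=k_*+1}^{\bar k}l\,v^l .
$$
The probability that $v^l_t=1$ is smaller than any power of $\delta_l$, and $D^l\le K/\eta_l$. So
$m_l(v^l)\le K\theta_l$, and Lemma \ref{chain} gives $m_{\bar k}(v^l)\le K\theta_l$. Using the lemma again
and the positivity of $m_{\bar k}$, we get
\begin{equation}\label{sum}
\sum_{k=k_*}^{\bar k}m_k(w^k)\le K+m_{\bar k}\Big(\sum_{k=k_*}^{\bar k}w^k\Big)
\le K+K\sum_ll\,\theta_l\le K .
\end{equation}

Fix $N\ge1$. Outside a set of measure $o(h_k)$, the inequalities $h_k\le|\Delta_t|\le2h_k$ imply
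$w^k_t=1$. Apply Lemma \ref{one} with $w=w^k$ and $s=Nh_k$. There is a level $k_0\ge k_*$, depending on
$N$, such that for $k_0\le k\le\bar k$,
$$
\frac1{h_k}\,\E\int_0^\tau1_{\{h_k\le|\Delta_t|\le2h_k\}}|a_t-a'_t|\,dt
\le K\Big(N\,m_k(w^k)+\frac1N\Big).
$$
The intervals $[h_k,2h_k]$ cover $[h_{\bar k},h_{k_0}]$. So by \eqref{sum},
$$
\Theta(h_{\bar k})\le K\big(h_{k_0}^{-1}+N+\bar k/N\big).
$$
Divide by $\bar k$, which is of order $\log(1/h_{\bar k})$. Letting first $\bar k$ and then $N$ tend to
infinity proves \eqref{log}.

\medskip\noindent{\it Step 2. Proof of {\rm(iii)}.} Let $0<\rho_0<\rho<\rho_1$. Let $\psi$ be the even
$C^1$ function with $\psi(0)=0$ and
$$
\psi'(y)=0\ \mbox{ on }[0,\rho_0],\qquad
\psi'(y)=\frac{\log(y/\rho_0)}{\rho\log(\rho/\rho_0)}\ \mbox{ on }[\rho_0,\rho],\qquad
\psi'(y)=\frac1y\ \mbox{ on }[\rho,\infty).
$$
It satisfies
$$
|\psi'(y)|\le\frac1{\rho\vee|y|},\qquad
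\psi''(y)\le\frac{1_{\{|y|\ge\rho_0\}}}{|y|\,\rho\log(\rho/\rho_0)},\qquad
\psi(\rho_1)\ge\log\frac{\rho_1}{\rho}.
$$
Up to time $\tau$, the absolute drift and the squared volatility of $\Delta$ are at most $K|a-a'|$. Apply
It\^o's formula to $\psi(\Delta)$, stopped at $\tau$ or when $|\Delta|$ reaches $\rho_1$. With
\eqref{lin}, we obtain for small $\rho$
$$
\log\frac{\rho_1}\rho\ \limsup\,\p\Big(\sup_{t\le\tau}|\Delta_t|\ge\rho_1\Big)
\le K\Big(1+\Theta(\rho)+\frac{\Theta(\rho_0)}{\rho\log(\rho/\rho_0)}\Big).
$$
Let $\rho_0\to0$ and then $\rho\to0$. By \eqref{log}, the $\limsup$ on the left is zero for every
$\rho_1>0$. Together with \eqref{lin}, this gives $\limsup\E\int_0^\tau|a-a'|\,dt=0$.

As $R\to\infty$, $\p(\tau<T)\to0$ uniformly in $a$. So every maximizing sequence is Cauchy in
$L^1(dt\otimes\p)$, and any two of them have the same limit. The limit is a strategy because the sets
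$A_t$ are closed, and it is optimal by continuity. Thus every regular $x$ has a unique optimal strategy
$a^x$, and (iii) holds. We write $X^x$ for the corresponding state process.

\medskip\noindent{\it Step 3. Optimal states do not cross.} Let $a$ be optimal for an arbitrary $x$, with
state $X$, and let $x'$ be regular. Consider the strategy that starts at $x'$, follows $a^{x'}$ until
$X^{x'}$ first meets $X$, and follows $a$ afterwards. Its process $R$ from Lemma \ref{dpp} is a
martingale, so it is optimal for $x'$ and hence equal to $a^{x'}$. Thus the two states agree once they
have met. By continuity of the paths,
\begin{equation}\label{order}
X\le X^{x'}\ \mbox{ if } x<x',\qquad X\ge X^{x'}\ \mbox{ if } x>x'.
\end{equation}

\medskip\noindent{\it Step 4. Proof of {\rm(i)} and {\rm(ii)}.} Let $a$ and $a'$ be optimal for arbitrary
initial states in $[-R,R]$, with state processes $X$ and $X'$. Apply Lemma \ref{one} with $w=1$ and
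$s=\sqrt{h_k\eta_k}$. Here we only use the bounds $\Gamma\le Kh_k$ and $m_k(1)\le K/\eta_k$, which need no
regularity. This gives
\begin{equation}\label{crude}
\E\int_0^\tau1_{\{|X_t-X'_t|\le2h_k\}}|a_t-a'_t|\,dt\le K\sqrt{h_k/\eta_k},
\end{equation}
and the right side tends to zero as $k\to\infty$.

Given any $x$, choose regular points $x_i\downarrow x$. By \eqref{order}, the processes $X^{x_i}$
decrease. They are bounded in $L^2$, so they converge in $dt\otimes\p$-measure. Apply \eqref{crude} to
$a^{x_i}$ and $a^{x_j}$. Let $i,j\to\infty$, then $k\to\infty$ and then $R\to\infty$. This shows that
$(a^{x_i})$ is Cauchy in $L^1(dt\otimes\p)$. Its limit $a$ is a strategy, and
$J(0,x;a)=\lim_iV(0,x_i)=V(0,x)$. This proves (i).

The function $x'\mapsto\E\int_0^TX^{x'}_tdt$ is non-decreasing on the dense set of regular points. So its
left and right limits at $x$ agree for all but countably many $x\in\R$. For these $x$, \eqref{order} shows
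that all optimal strategies have the same state process. By \eqref{crude}, they are equal. This proves
(ii).
\end{proof}

Statement (i) is false for $\kappa=0$.

\begin{example}\label{ex}\rm
In case (R), take $n=m=1$, $\cJ=\{1\}$, $\kappa=0$ and
$$
\sigma=1,\quad r=2,\quad\mu=5/2,\quad e=E=0,\quad C_t=\{1\},\quad Q_t=\{-1,2\}.
$$
For both values of $\pi$, log-wealth has no drift, so $dX=\pi\,dW$. Define $u(e^x)=g(x)$, where
$$
g(x)=2\sinh(x/2)\ \mbox{ for } x\ge0,\qquad g(x)=\sinh x\ \mbox{ for } x<0 .
$$
Then $u$ is $C^2$, and its relative risk aversion $1-g''/g'$ lies in $(1/2,2)$. So (S1)--(S4) hold. We
claim that no initial wealth admits an optimal strategy.

Let $\pi^*(x)=2$ for $x>0$ and $\pi^*(x)=-1$ for $x\le0$. One has $\pi^2g''(x)\le g(x)$. For $x\ne0$,
equality holds only if $\pi=\pi^*(x)$. Hence $\E g(X_t)\le e^{t/2}g(X_0)$ for all $t$. These bounds are
approached simultaneously by using $\pi^*(X_s)$, where $s$ is the last point of a fine time grid. Indeed,
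the deficit $g(X_t)-\pi_t^2g''(X_t)$ is then non-zero only if $X_t$ and $X_s$ lie on different sides of
zero, and so it is at most $3|g(X_t)-g(X_s)|$. Since $X$ spends no time at zero, an optimal strategy would
give a solution of
$$
dX_t=\pi^*(X_t)\,dW_t
$$
that is adapted to $W$.

Put $Y=X^+/2-X^-$, and let $L^0$ be the local time of $X$ at zero. By Tanaka's formula,
$$
dY={\rm sgn}(Y)\,dW-\tfrac14dL^0,\qquad d|Y|=dW+\tfrac34dL^0 .
$$
So $Y$ is a skew Brownian motion whose excursions from zero are positive with probability $1/3$,
independently of $|Y|$; see \cite{HS}. On the other hand, $W=\int1_{\{|Y|>0\}}\,d|Y|$ is a function of
$|Y|$. As $Y$ hits zero before $T$ with positive probability, it cannot be a function of $W$. This proves
the claim.

If instead $\kappa>0$ and $H<1/3$, Theorem \ref{main} gives an optimal strategy for every initial wealth,
in the same filtration.
\end{example}

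\section{Conclusion}
\label{sec:conc}

A fractional component in the expected returns makes consumption and investment problems with bounded
non-convex constraints solvable, although it adds no convexity and the value function does not factorize.
The theorem concerns markets with $\kappa>0$. It makes no claim about the two open cases of \cite{CH} in
the markets with bounded drift considered there, and Example \ref{ex} shows that existence can fail in
such markets for general utility functions. It also gives no formula for the optimal strategy.

The restriction $H<1/3$ comes from \eqref{gamma}. Lemma \ref{chain} needs $h$ to be smaller than the
amplitude $\delta^H$ of the noise, while the $L^2$-estimate in Lemma \ref{insens} needs $h^5$ to be larger
than $\delta^{1+2H}$. We do not know whether the theorem holds for $H\ge1/3$, and in particular for a
Brownian drift. The kernel enters only through the size of the effect of a Haar coefficient on $\lambda$.
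This effect is of exact order $\delta^H$ on the next block, at most of that order everywhere, and of order
$\delta^{1+H}$ in $L^1$. Assumptions (S1) and (S2) prevent the other data from cancelling it. They exclude
volatilities that depend on the past of $B$, so rough volatility models would need a further argument.
Finally, boundedness of the constraints is used throughout. Removing it would require local bounds on almost
optimal strategies, as well as control of the integrability problems caused by a Gaussian drift.

\end{document}
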